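\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sharp norm bound and convergence analysis of Spherical~Iterative~Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical Iterative Filtering decomposes data on an $N\times N$ equiangular grid by iterating $I-B^TB$, where the stochastic matrix $B$ is obtained by averaging a nonnegative isotropic filter over the grid cells. For a fixed filter, the iteration converges for all signals exactly when $\|B\|_2<\sqrt2$. In this work, we ask how large $\|B\|_2$ can be. We show that it exceeds $1$ whenever $N\ge3$, and that its supremum over all $N$ and all filters is
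\[
\frac{\Gamma(1/4)}{\sqrt\pi\,\Gamma(3/4)}=1.66925\ldots
\]
Hence the method, which was introduced as convergent a priori, can diverge. It does so for some smooth ring-shaped filters for every even $N\ge1000$. On the other hand, we prove that it converges for every $N$ if the filter is a nonincreasing function of the distance, as conic filters are. Finally, we find the largest damping factor that gives convergence for all filters and all $N$.
\end{abstract}

\section{Introduction}

Signals whose frequency content varies in time or space are often studied by splitting them into a few oscillatory components. The Empirical Mode Decomposition \cite{huang} does this by repeatedly subtracting a moving average from the signal. In Iterative Filtering (IF) \cite{lin} the moving average is a convolution, so convergence can be read from the Fourier transform of the filter \cite{CZ}. The analysis is harder when the filter changes from point to point, as in Adaptive Local Iterative Filtering \cite{CLZ}, because the averaging matrix is no longer symmetric \cite{BC22,CGS}. A remedy proposed in \cite{BC21} is to multiply this matrix by its transpose and by a normalizing constant that depends on the matrix.

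Barbarino, Cavassi and Cicone \cite{BCC} carried IF over to the sphere. They discretize an isotropic convolution on a latitude--longitude grid, which gives a row-stochastic matrix $B$. Using Generalized Locally Toeplitz sequences, they argue that the iteration of $I-B$ need not converge for conic filters. They then define Spherical Iterative Filtering (SIF) as the iteration of $I-B^TB$, with no normalizing constant. They state that it always converges, on the grounds that the spectrum of $B^TB$ lies in $[0,1]$ since $B$ is stochastic \cite[Section 4]{BCC}.

Stochasticity, however, controls the eigenvalues of $B$ and not its singular values. A general row-stochastic matrix of order $n$ can have spectral norm $\sqrt n$. The matrix $B$ is a contraction for the area-weighted norm, but the areas of the cells differ by a factor of order $N$, so this only gives $\|B\|_2=O(\sqrt N)$. Spectral symbols do not help either, because they ignore outliers. It is thus natural to ask: \emph{how large can $\|B\|_2$ be, and for which filters does SIF converge?}

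In this work, we prove the following facts about the cell-averaged matrix $B$ of \cite{BCC}. Filters are nonnegative, and are kept fixed during the inner loop of the algorithm. Let
\begin{equation}\label{eq:Lambda}
\varpi:=\int_0^{\pi/2}\frac{d\alpha}{\sqrt{\cos\alpha}}=2.62205\ldots,\qquad
\Lambda:=\frac{2\varpi}{\pi}=\frac{\Gamma(1/4)}{\sqrt\pi\,\Gamma(3/4)}=1.66925\ldots,
\end{equation}
so that $\varpi$ is the lemniscate constant.
\begin{itemize}
\item For every filter and every $N\ge3$ we have $1<\|B\|_2<\Lambda$, and $\Lambda$ cannot be lowered (Lemma \ref{lem:basic}, Theorems \ref{thm:upper} and \ref{thm:lower}).
\item For every even $N\ge1000$ there are smooth filters for which SIF diverges exponentially, even on the constant signal (Corollary \ref{cor:div}).
\item For every nonincreasing filter and every $N$, SIF converges (Theorem \ref{thm:mono}). The convergence claim of \cite{BCC} is therefore true for the conic filters used there.
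\item The iteration of $I-\tau B^TB$, with $\tau>0$, converges for all filters and all $N$ if and only if $\tau\le2/\Lambda^2=0.7177\ldots$ (Corollary \ref{cor:damp}).
\end{itemize}

The closest analytic results concern weighted inequalities for averaging operators. Indeed, the Euclidean norm on the grid corresponds to the weight $1/\sin\theta$, where $\theta$ is the colatitude. In the plane, Duoandikoetxea and Vega \cite{DV} proved that circular means are bounded on $L^2(|x|^{-1}dx)$. This is an endpoint case, since no more singular power is allowed; see also the recent work \cite[Theorem 3.1]{BCSS}. These results do not give the best constant. On the sphere, Rubin found sharp weighted inequalities for the mean $F$ over great circles. The case $n=3$, $k=p=2$, $\mu=1/2$ of \cite[Theorem 3.8]{Rubin} reads
\[
\int_{\mathbb S^2}|Fg|^2\,\frac{d\sigma}{\sin\theta}\le\Lambda^2\int_{\mathbb S^2}|g|^2\sin\theta\,d\sigma ,
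\]
so the constant $\Lambda$ already appears there. Our upper bound adds two things. Circles of any other radius do not require a larger constant for the weight $1/\sin\theta$. Moreover the constant survives discretization on every grid, although averaging over the cells is not a contraction for this weight. The proof is a Schur test \cite{Schur}, and it does not rely on the results just quoted.

The rest of the work is arranged as follows. Section \ref{sec:SIF} recalls the method and reduces the problem to an $N\times N$ matrix. Section \ref{sec:norm} contains the sharp bound and the counterexample to convergence. Section \ref{sec:conv} treats nonincreasing filters and damping. Some open questions are collected at the end.

\section{Spherical Iterative Filtering and its averaging matrix}\label{sec:SIF}

\subsection{How the method works}

We use the colatitude $\theta\in[0,\pi]$ and the longitude $\phi$, so the normalized area measure on $\mathbb S^2$ is $d\sigma=\sin\theta\,d\theta\,d\phi/(4\pi)$. The arc-length distance is denoted by $d$.

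\begin{definition}
A \emph{filter} is a measurable function $f:(0,\pi)\to[0,\infty)$ such that $d\mu(t):=\frac12f(t)\sin t\,dt$ is a probability measure. Its moving average is
\[
Kg(z):=\int_{\mathbb S^2}f(d(z,z'))\,g(z')\,d\sigma(z')=\int_0^\pi A_tg(z)\,d\mu(t),
\]
where $A_tg(z)$ is the mean of $g$ over the circle of center $z$ and radius $t$.
\end{definition}

The conic filter of radius $R$ is $f(t)=2(R-t)^+/(R-\sin R)$. In \cite{BCC} filters are also required to be square integrable and to have connected support. Our upper bounds need neither condition, and our counterexamples satisfy both.

Let $h=\pi/N$ and $I_j=[(j-1)h,jh]$. For $1\le i,j\le N$, the cell $S_{i,j}$ is given by $\phi\in[2(i-1)h,2ih]$ and $\theta\in I_j$. We call the set $\{\theta\in I_j\}$ the $j$-th \emph{zone}. The matrix introduced in \cite{BCC} is
\[
B_{(i,j),(p,k)}:=\frac1{\sigma(S_{i,j})}\int_{S_{i,j}}\int_{S_{p,k}}f(d(z,z'))\,d\sigma(z')\,d\sigma(z).
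\]
It is nonnegative and its rows sum to $1$. With a fixed filter, the inner loop of SIF is
\[
\bm g_{n+1}=(I-B^TB)\bm g_n .
\]
We say that SIF \emph{converges} if this sequence has a limit for every initial signal. Since $B^TB$ is symmetric and positive semidefinite, for every $\tau>0$
\begin{equation}\label{eq:criterion}
(I-\tau B^TB)^n\text{ converges as }n\to\infty\iff\tau\|B\|_2^2<2 .
\end{equation}

\subsection{Reduction to the zones}

Define
\[
s_j:=\frac1h\int_{I_j}\sin\theta\,d\theta,\qquad m(\theta):=\frac{\sin\theta}{s_j}\quad(\theta\in I_j),\qquad w_j:=\frac1{s_j}.
\]
We identify a vector $g\in\mathbb R^N$ with the step function equal to $g_j$ on $I_j$, and with the corresponding function on the sphere.

By rotation invariance, for fixed $j,k$ the block $[B_{(i,j),(p,k)}]_{i,p}$ is a nonnegative circulant matrix. Its row sums, its column sums and its spectral norm are thus all equal to one number $C_{jk}$. Estimating block by block gives $\|B\|_2\le\|C\|_2$, and signals that are constant on the zones give the opposite inequality. Hence
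\begin{equation}\label{eq:reduction}
\|B\|_2=\|C\|_2,\qquad\|B\|_1=\|C\|_1 ,
\end{equation}
where $\|\cdot\|_1$ is the maximum column sum.

The number $(Cg)_j$ is the area mean of $Kg$ over the $j$-th zone. By the law of cosines, $C=\int C_t\,d\mu(t)$, where
\begin{equation}\label{eq:Ct}
(C_tg)_j=\frac1{\pi h}\int_{I_j}\int_0^\pi m(\theta)\,g(\psi)\,d\alpha\,d\theta,\qquad
\cos\psi=\cos\theta\cos t+\sin\theta\sin t\cos\alpha .
\end{equation}
For $t\in(0,\pi)$ the level sets of $\psi$ are null sets in $(\theta,\alpha)$, so $t\mapsto C_t$ is continuous by dominated convergence.

The matrix $C$ is row-stochastic, and the symmetry of $K$ gives $s_jC_{jk}=s_kC_{kj}$. Its column sums are therefore
\begin{equation}\label{eq:colsum}
c_k:=\sum_jC_{jk}=\sum_j\frac{s_k}{s_j}C_{kj}=s_k(Cw)_k .
\end{equation}
In particular all $c_k$ are positive, and $c_1=c_N\le1$. We will also use the standard inequality
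\begin{equation}\label{eq:interp}
\|C\|_2^2\le\|C\|_1\|C\|_\infty=\max_kc_k .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $f$ be any filter. If $N\ge3$, then $\|B\|_2>1$. If $N\le4$, then $\|B\|_2^2\le\|B\|_1<2$.
\end{lemma}

\begin{proof}
Let $e$ be the vector of ones and suppose that $\|C\|_2\le1$. From $\langle C^Te,e\rangle=\|e\|_2^2$ we get $C^Te=e$, that is, $Cw=w$ by \eqref{eq:colsum}. Hence $\langle Kw,w\rangle=\langle w,w\rangle$ in $L^2(\sigma)$. By the Funk--Hecke formula, $K$ acts on the spherical harmonics of degree $l$ as multiplication by $\int P_l(\cos t)\,d\mu(t)$, where $P_l$ is the Legendre polynomial. This number is less than $1$ for $l\ge1$. So $w$ is constant, which is false for $N\ge3$.

For $N\le2$ all the $c_k$ equal $1$. For $N=3$ we have $s_2=2s_1=2s_3$, so $c_2=2-C_{22}$. Here $C_{22}>0$, because $\theta=\alpha=\pi/2$ gives $\psi=\pi/2$ in \eqref{eq:Ct} for every $t$. For $N=4$ the positive numbers $c_1=c_4$ and $c_2=c_3$ satisfy $c_1+c_2=2$.
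\end{proof}

From now on we assume $N\ge5$, that is, $h\le\pi/5$.

\section{Sharp bound for the spectral norm}\label{sec:norm}

\subsection{Spherical triangles with two fixed sides}

Fix $t,\psi\in(0,\pi)$ with $\sin\psi\ne\sin t$. A nondegenerate spherical triangle with sides $\theta,\psi,t$ exists exactly when $\theta$ belongs to
\[
J:=\big(|\psi-t|,\ \pi-|\pi-\psi-t|\big),
\]
and the closure of $J$ lies in $(0,\pi)$. Let $\alpha$ be the angle opposite to $\psi$, as in \eqref{eq:Ct}, and let $\gamma$ be the angle opposite to $t$. The law of sines reads
\begin{equation}\label{eq:sines}
\sin t\sin\alpha=\sin\psi\sin\gamma .
\end{equation}
We regard the angles as functions of the Mercator coordinate $y=\log\tan(\theta/2)$, for which $dy=d\theta/\sin\theta$. A prime denotes $d/dy$.

\begin{lemma}\label{lem:triangle}
There are smooth functions $\chi:J\to(0,\pi)$ and $\zeta:J\to(0,\pi/2)$ such that
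\[
\sin\chi=\max\{\sin\alpha,\sin\gamma\},\qquad\sin\zeta=\min\{\sin\alpha,\sin\gamma\},\qquad
\chi'=\cot\zeta,\qquad|(\log\cos\zeta)'|\le1 .
\]
Moreover $\chi$ increases from $0$ to $\pi$, and $\zeta\to0$ at both ends of $J$.
\end{lemma}

\begin{proof}
Since $1/\sin\theta=\cosh y$ and $\cot\theta=-\sinh y$, the law of cosines gives
\[
\sin t\cos\alpha=\cos\psi\cosh y+\cos t\sinh y,\qquad
\sin\psi\cos\gamma=\cos t\cosh y+\cos\psi\sinh y .
\]
Each right-hand side is the derivative of the other. Together with \eqref{eq:sines}, this yields
\[
\alpha'=-\cot\gamma,\qquad\gamma'=-\cot\alpha .
\]
The ratio $\sin\alpha/\sin\gamma$ is a constant different from $1$. So the same angle has the smaller sine throughout $J$, and it never equals $\pi/2$. Let $\zeta$ be this angle or its supplement, whichever is acute. The other angle has derivative $\pm\cot\zeta$, with a constant sign. Let $\chi$ be this second angle or its supplement, whichever is increasing.

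Then $\chi'=\cot\zeta$ and $|\zeta'|=|\cot\chi|$, so $|(\log\cos\zeta)'|=\tan\zeta\,|\cot\chi|\le1$. At the ends of $J$ the triangle degenerates, and both sines tend to $0$.
\end{proof}

We have $|\cos\chi|\le|\cos\alpha|\le\cos\zeta$ and $dy/\sin\gamma\le dy/\sin\zeta=d\chi/\cos\zeta$. Consequently
\begin{equation}\label{eq:budget}
\sqrt{|\cos\alpha|}\,\frac{dy}{\sin\gamma}\le\sqrt{\cos\zeta}\,\frac{dy}{\sin\gamma}\le\frac{d\chi}{\sqrt{|\cos\chi|}} .
\end{equation}
The last measure has total mass $2\varpi$, whatever $t$ and $\psi$ are.

\subsection{A weight adapted to the grid}

If $m$ were identically $1$, inequality \eqref{eq:budget} would give the bound $\Lambda$ through a Schur test with weight $\sqrt{|\cos\alpha|}$. But the mean of $m^2$ exceeds $1$ on every $I_j$, and it is close to $4/3$ on the polar intervals. To absorb this loss we modify the weight. Put $\theta^*=\min\{\theta,\pi-\theta\}$ and
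\[
\kappa(\theta):=\frac{\sin^2h}{4\sin^2\theta},\qquad
U(\theta,\alpha):=\begin{cases}
\sqrt{\tan(\theta^*/2)/\tan(h/2)},&\theta^*<h,\\[1mm]
\max\big\{\sqrt{|\cos\alpha|},\,\kappa(\theta)\big\},&\theta^*\ge h .
\end{cases}
\]
The next two lemmas are the row estimate and the column estimate of the Schur test.

\begin{lemma}\label{lem:row}
For every $j$,
\[
\rho_j:=\frac1{\pi h}\int_{I_j}\int_0^\pi\frac{m(\theta)^2}{U(\theta,\alpha)}\,d\alpha\,d\theta<\Lambda .
\]
\end{lemma}

\begin{proof}
Let $1<j<N$, so that $\kappa\le1/4$ on $I_j$. With $u=|\cos\alpha|$,
\[
\frac1\pi\int_0^\pi\frac{d\alpha}U=\Lambda-\frac2\pi\int_0^{\kappa^2}\Big(\frac1{\sqrt u}-\frac1\kappa\Big)\frac{du}{\sqrt{1-u^2}}\le\Lambda-\frac{2\kappa}\pi=\Lambda\Big(1-\frac\kappa\varpi\Big).
\]
A $1$-Lipschitz function has variance at most $h^2/12$ on an interval of length $h$. So the mean of $\sin^2\theta$ on $I_j$ is at most $s_j^2+h^2/12$, and
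\[
\rho_j\le\frac\Lambda{s_j^2}\Big(s_j^2+\frac{h^2}{12}-\frac{\sin^2h}{4\varpi}\Big)<\Lambda .
\]
The last inequality holds because $(\sin h/h)^2>0.875>\varpi/3$ for $h\le\pi/5$.

For $j=1$ let $z=\sin(\theta/2)/\sin(h/2)$. Then $m\,d\theta/h=2z\,dz$ and
\[
\frac mU=2\sqrt z\;\frac{(h/2)\cos^{3/2}(\theta/2)}{\sin(h/2)\sqrt{\cos(h/2)}}
\le2\sqrt z\;\frac{\pi/10}{\sin(\pi/10)\sqrt{\cos(\pi/10)}}\le2.085\sqrt z .
\]
Hence $\rho_1\le2.085\cdot\frac45=1.668<\Lambda$. By symmetry $\rho_N=\rho_1$.
\end{proof}

\begin{lemma}\label{lem:column}
For all $t,\psi\in(0,\pi)$ with $\sin\psi\ne\sin t$,
\[
\int_JU(\theta,\alpha)\,\frac{dy}{\sin\gamma}\le2\varpi .
\]
\end{lemma}

\begin{proof}
Let $J^+=J\cap(0,\pi/2]$. We prove that
\begin{equation}\label{eq:half}
\int_{J^+}U\,\frac{dy}{\sin\gamma}\le\int_{J^+}\frac{d\chi}{\sqrt{|\cos\chi|}} .
\end{equation}
The reflection $(\theta,\psi,\alpha)\mapsto(\pi-\theta,\pi-\psi,\pi-\alpha)$ preserves $t$, $\gamma$, $U$ and $|\cos\chi|$. So \eqref{eq:half} implies the same inequality on $J\setminus J^+$, and the sum of the two is the claim. We split $J^+$ into
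\[
P:=J\cap(0,h),\qquad E:=\{\theta\in J^+:\ \theta\ge h,\ \cos\zeta<\kappa^2\},\qquad Q:=J^+\setminus(P\cup E).
\]

\paragraph{The set $Q$:} Here $U\le\sqrt{\cos\zeta}$. By \eqref{eq:budget}, the inequality \eqref{eq:half} holds with $Q$ in place of $J^+$.

\paragraph{The set $P$:} Define
\[
\omega(\chi):=\frac2{1+|\cos\chi|},\qquad\Omega(\chi):=\int_0^\chi\omega ,
\]
and notice that $1\le\omega(\chi)\le|\cos\chi|^{-1/2}$. We claim that
\begin{equation}\label{eq:lyap}
\cos\zeta+\tfrac12\Omega(\chi)\sin\zeta\ge1 .
\end{equation}
Indeed $0\le\zeta\le\bar\chi:=\min\{\chi,\pi-\chi\}$, and $\Omega(\chi)\ge\Omega(\bar\chi)=2\tan(\bar\chi/2)\ge2\tan(\zeta/2)$. The claim follows from the identity $\cos\zeta+\tan(\zeta/2)\sin\zeta=1$.

From \eqref{eq:lyap}, $\omega\ge1$ and $\chi'=\cot\zeta$ we get
\[
\frac{e^{y/2}}{\sin\gamma}\le\frac{e^{y/2}}{\sin\zeta}\le e^{y/2}\Big(\omega(\chi)\cot\zeta+\tfrac12\Omega(\chi)\Big)=\big(e^{y/2}\Omega(\chi)\big)' .
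\]
On $P$ we have $U=e^{(y-y_h)/2}\le1$, where $y_h=\log\tan(h/2)$. If $P$ is not empty, it is an initial segment of $J$, and $\Omega(\chi)$ vanishes at its left end. Integrating,
\begin{equation}\label{eq:polar}
\int_PU\,\frac{dy}{\sin\gamma}\le\int_P\omega(\chi)\,d\chi=\int_P\frac{d\chi}{\sqrt{|\cos\chi|}}-\eta,\qquad
\eta:=\int_P\Big(\frac1{\sqrt{|\cos\chi|}}-\omega(\chi)\Big)d\chi\ge0 .
\end{equation}
This proves \eqref{eq:half} when $E$ is empty.

\paragraph{The set $E$:} Suppose that $E$ is not empty. We show that its contribution is smaller than $\eta$. On $E$ we have $U=\kappa$ and $\cos\zeta<1/16$, so $1/\sin\gamma\le16/\sqrt{255}<1.002$. Using $\log\cot(h/2)=\operatorname{arsinh}(\cot h)\le\cot h$, we obtain
\begin{equation}\label{eq:cost}
\int_EU\,\frac{dy}{\sin\gamma}\le1.002\int_h^{\pi/2}\frac{\sin^2h}{4\sin^3\theta}\,d\theta
=\frac{1.002}8\Big(\cos h+\sin^2h\,\log\cot\frac h2\Big)\le\frac{1.002}8\cdot\frac32<0.19 .
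\end{equation}

Now pick $\theta_1\in E$ and let $q(\theta)=\sin^4\theta\cot(\theta/2)=\sin^3\theta\,(1+\cos\theta)$. This function is log-concave, and $q(h)\le2\sin^3(\pi/5)<1=q(\pi/2)$. Hence $q(\theta_1)\ge q(h)$. Since $|(\log\cos\zeta)'|\le1$, for every $\theta\in J\cap[h,\theta_1]$ we have
\[
\cos\zeta(\theta)\le\kappa(\theta_1)^2\,\frac{\tan(\theta_1/2)}{\tan(h/2)}=\frac{q(h)}{16\,q(\theta_1)}\le\frac1{16}.
\]
But $\cos\zeta\to1$ at the left end of $J$, so this end lies below $h$. Thus $h\in J$ and $|\cos\chi(h)|\le\cos\zeta(h)\le1/16$. It follows that $\chi(P)$ contains the interval $(0,\arccos\frac1{16})$. The integrand of $\eta$ is nonnegative and has integral $\varpi-2$ over $(0,\pi/2)$. Therefore
\[
\eta\ge\varpi-2-\int_0^{1/16}\Big(\frac1{\sqrt u}-\frac2{1+u}\Big)\frac{du}{\sqrt{1-u^2}}
\ge0.622-1.002\Big(\frac12-2\log\frac{17}{16}\Big)>0.24 .
\]
Together with \eqref{eq:polar} and \eqref{eq:cost}, this gives \eqref{eq:half}.
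\end{proof}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
For every filter and every $N\ge1$, we have $\|B\|_2<\Lambda$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:basic} covers $N\le4$. Let $N\ge5$ and $\rho=\max_j\rho_j$. This number does not depend on $t$, and $\rho<\Lambda$ by Lemma \ref{lem:row}. Applying the Cauchy--Schwarz inequality to \eqref{eq:Ct} and summing over $j$, we get
\[
\|C_tg\|_2^2\le\frac\rho{\pi h}\int_0^\pi\int_0^\pi U(\theta,\alpha)\,g(\psi)^2\,d\alpha\,d\theta .
\]
For fixed $\theta$ we change variable from $\alpha$ to $\psi$. By \eqref{eq:Ct} and \eqref{eq:sines},
\[
\frac{\partial\alpha}{\partial\psi}=\frac{\sin\psi}{\sin\theta\sin t\sin\alpha}=\frac1{\sin\theta\sin\gamma}.
\]
Tonelli's theorem and Lemma \ref{lem:column} now give
\[
\|C_tg\|_2^2\le\frac\rho{\pi h}\int_0^\pi g(\psi)^2\int_JU\,\frac{dy}{\sin\gamma}\,d\psi\le\frac{\rho\Lambda}h\int_0^\pi g(\psi)^2\,d\psi=\rho\Lambda\|g\|_2^2 .
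\]
Since $C$ is an average of the matrices $C_t$, we conclude from \eqref{eq:reduction} that $\|B\|_2\le\sqrt{\rho\Lambda}<\Lambda$.
\end{proof}

\subsection{Sharpness and counterexample to convergence}

The extremal case is the mean over great circles. It carries a signal concentrated near the equator to the polar regions, where the cells are small and the Euclidean norm gives them too much weight.

We use two classical inequalities for the covariance of two functions with respect to a probability measure on an interval. By Chebyshev's inequality, the covariance is nonnegative if the functions are monotone in the same sense, and nonpositive if they are monotone in opposite senses. By Gr\"uss' inequality \cite{Gruss}, its modulus is at most one quarter of the product of their oscillations.

\begin{theorem}\label{thm:lower}
If $N=2L\ge6$, then
\begin{equation}\label{eq:lower}
\|C_{\pi/2}\|_2^2\ge\frac{\Lambda^2\log L+3.16}{\log L+4}.
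\end{equation}
The supremum of $\|B\|_2$ over all $N$ and all filters equals $\Lambda$. The same holds if only smooth filters with connected support are allowed.
\end{theorem}

\begin{proof}
Let $G$ be the nonincreasing step function whose value on $(k-1,k]$ is the mean of $s^{-1/2}$ on that interval. In particular $G=2$ on $(0,1]$. Since $N$ is even, $g(\psi):=G(|\pi/2-\psi|/h)$ is constant on each zone. By Jensen's inequality,
\begin{equation}\label{eq:gnorm}
\tfrac12\|g\|_2^2=\int_0^LG(s)^2\,ds\le4+\log L .
\end{equation}

For $t=\pi/2$ and $\theta\le\pi/2$ we have $|\pi/2-\psi|=\arcsin(\sin\theta\,|\cos\alpha|)\le\theta|\cos\alpha|$. Hence
\[
\frac1\pi\int_0^\pi g(\psi)\,d\alpha\ge H(\theta/h),\qquad
H(r):=\frac2\pi\int_0^{\pi/2}G(r\cos\alpha)\,d\alpha=\frac2\pi\int_0^r\frac{G(s)\,ds}{\sqrt{r^2-s^2}} .
\]
Put $v=C_{\pi/2}g$, so that $v_1\ge2$. Let $2\le j\le L$. Both $H(\theta/h)$ and $\sin\theta/\theta$ are nonincreasing. By Chebyshev's inequality, the mean of $H(\theta/h)$ on $I_j$ with weight $\sin\theta$ is at least its mean with weight $\theta$. Thus
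\begin{equation}\label{eq:vj}
v_j\ge\frac2{2j-1}\int_{j-1}^jrH(r)\,dr=\frac4{\pi(2j-1)}\int_0^jG(s)\Delta_j(s)\,ds,
\end{equation}
where $\Delta_j(s):=\sqrt{j^2-s^2}-\sqrt{((j-1)^2-s^2)^+}$.

If $G(s)$ is replaced by $s^{-1/2}$, then $H(r)$ becomes $\Lambda r^{-1/2}$. The probability density $2r/(2j-1)$ on $[j-1,j]$ has mean $j-\frac12+\frac1{6(2j-1)}\le j-\frac49$. By Jensen's inequality, after this replacement the right-hand side of \eqref{eq:vj} is at least $\Lambda(j-\frac49)^{-1/2}$.

We now estimate the effect of the replacement. On each interval $[k-1,k]$, the integral of $(G-s^{-1/2})\Delta_j$ is minus the covariance of $s^{-1/2}$ and $\Delta_j$. For $k<j$ the integral is nonnegative, since $\Delta_j$ increases on $[0,j-1]$. For $k=j$ it is at least $-\frac14\delta_j\sqrt{2j-1}$ by Gr\"uss' inequality, where $\delta_j:=(j-1)^{-1/2}-j^{-1/2}$. Therefore
\[
v_j\ge\frac\Lambda{\sqrt{j-4/9}}-\frac{\delta_j}{\pi\sqrt{2j-1}} .
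\]
Since $(2j-1)(j-\frac49)\ge\frac{14}3$ and $2\Lambda/(\pi\sqrt{14/3})<\frac12$, this implies
\[
v_j^2\ge\frac{\Lambda^2}{j-4/9}-\frac{\delta_j}2 .
\]
The $\delta_j$ have sum less than $1$. The trapezoidal rule overestimates the integral of a convex function, so
\[
\sum_{j=2}^L\frac1{j-4/9}\ge\log\frac{L-4/9}{14/9}+\frac9{28}+\frac1{2(L-4/9)}\ge\log L-\log\frac{14}9+\frac9{28}\ge\log L-0.121 .
\]
The vector $v$ is symmetric about the equator, and we obtain
\[
\tfrac12\|v\|_2^2\ge4+\Lambda^2(\log L-0.121)-\tfrac12\ge\Lambda^2\log L+3.16 .
\]
With \eqref{eq:gnorm}, this proves \eqref{eq:lower}.

For fixed $N$, take smooth filters supported on intervals that shrink to $\pi/2$. Then $C\to C_{\pi/2}$, by the continuity of $t\mapsto C_t$. The right-hand side of \eqref{eq:lower} tends to $\Lambda^2$ as $L\to\infty$, so the last two statements follow from Theorem \ref{thm:upper}.
\end{proof}

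\begin{corollary}\label{cor:div}
For every even $N\ge1000$ there is $\varepsilon>0$ such that $\|B\|_2^2>2$ for every filter supported in $[\pi/2-\varepsilon,\pi/2+\varepsilon]$. For these filters, the SIF iterates of any signal with positive entries grow exponentially.
\end{corollary}

\begin{proof}
For $L\ge500$ we have $(\Lambda^2-2)\log L>4.88>8-3.16$, so the right-hand side of \eqref{eq:lower} exceeds $2$. The first claim follows by continuity.

By the Perron--Frobenius theorem, $B^TB$ has a nonnegative eigenvector $\bm u$ for the eigenvalue $\|B\|_2^2$. If $\bm g$ has positive entries, then $\langle\bm g,\bm u\rangle>0$ and
\[
\langle(I-B^TB)^n\bm g,\bm u\rangle=(1-\|B\|_2^2)^n\langle\bm g,\bm u\rangle .\qedhere
\]
\end{proof}

\section{Convergent cases of Spherical Iterative Filtering}\label{sec:conv}

We now show that $\|B\|_2$ stays below $\sqrt2$ when the filter is nonincreasing. By \eqref{eq:interp} it suffices to bound the column sums, and these are governed by the number of cells that a spherical cap covers. Up to a constant factor, and counting fractions of cells by area, this number is
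\[
W(D):=\iint_Dm(\theta)\,d\theta\,d\phi,\qquad D\subset\mathbb S^2 .
\]

\subsection{Counting the cells in a cap}

\begin{lemma}\label{lem:m}
Let $M(\theta):=\int_0^\theta(m-1)$.
\begin{itemize}
\item[(a)] $m\le2$ everywhere, and $m\le4/3$ on $(h,\pi-h)$.
\item[(b)] $M(jh)=0$ for all $j$, $M\le0$ on $[0,\pi/2]$, and $|M|\le h/4$ on $[0,\pi]$.
\item[(c)] If $D$ is a cap of radius $R\le\pi/2$, then $2\pi\arcsin(1-\cos R)\le W(D)\le2\pi R$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On each $I_j$ the function $m$ is concave, nonnegative and has mean $1$. Hence $\max m+\min m\le2$ there. If $1<j<N$, we also have $\max m\le2\min m$ on $I_j$, by symmetry about the equator and because $\sin\theta/\theta$ decreases.

(b) The first claim is clear. Moreover $M(\pi-\theta)=-M(\theta)$, so $M(\pi/2)=0$. On each $I_j\cap[0,\pi/2]$ the function $M$ is convex and vanishes at the endpoints, so it is nonpositive. Let $a=(j-1)h$ and $z\in[0,1]$. Concavity gives $m(a+z\xi)\ge z\,m(a+\xi)$ for $0<\xi<h$. Hence $M(a+zh)\ge(z^2-z)h\ge-h/4$. The upper bound follows by symmetry.

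(c) Let $b(\theta)\in[0,1]$ be the fraction of the area of the zone containing $\theta$ that is covered by $D\cup(-D)$. The two caps have disjoint interiors and $W(-D)=W(D)$, so
\[
W(D)=\pi\int_0^\pi b(\theta)\,d\theta,\qquad\int_0^\pi b(\theta)\sin\theta\,d\theta=2(1-\cos R).
\]
Among all functions $0\le b\le1$ that satisfy the second equality, $\int b$ is largest for the indicator of a sublevel set of $\sin\theta$, and smallest for the indicator of a superlevel set. The two values are $2R$ and $2\arcsin(1-\cos R)$.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $N\ge5$, and let $D$ be a cap of radius $R\in(0,\pi]$ whose center has colatitude $\psi\in[h,\pi-h]$. Then
\[
\Phi(\psi):=\frac{\sin\psi\;W(D)}{2\pi(1-\cos R)}<2 .
\]
\end{lemma}

\begin{proof}
By symmetry we may assume $\psi\le\pi/2$.

\paragraph{Case $R\ge\pi/2$:} Write $1+\cos R=\sin\beta$ with $\beta\in[0,\pi/2]$. We have $W(\mathbb S^2)=2\pi^2$, and Lemma \ref{lem:m}(c) applies to the complementary cap. Hence $\Phi\le(\pi-\beta)/(2-\sin\beta)$. This is less than $2$, because $2\sin\beta-\beta\le\sqrt3-\pi/3<4-\pi$.

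\paragraph{Case $\psi\le R\le\pi/2$:} Lemma \ref{lem:m}(c) and $\sin\psi\le\sin R$ give $\Phi\le R\cot(R/2)<2$.

\medskip
It remains to treat $R<\psi$. Put
\[
x:=\frac{\sin R}{\sin\psi}<1,\qquad\phi_0:=\arcsin x,\qquad T:=\tan\frac R2<1,\qquad\text{so that}\quad\Phi=\frac{W(D)}{2\pi xT}.
\]
Measure the longitude from the center of $D$. The cap meets exactly the meridians with $|\phi|\le\phi_0$. It meets each of them in an interval of colatitudes contained in $[\psi-R,\psi+R]$, whose length we call $2\ell(\phi)$.

\paragraph{Case $R<\psi$ and $x\le1/2$:} We claim that $\int_{\psi-R}^{\psi+R}m\le3R$. If $\psi-R\ge h$, then $\psi+R\le\pi-h$, and the claim follows from $m\le4/3$. Otherwise
\[
\tan\frac{\psi+R}2=\frac{1+x}{1-x}\tan\frac{\psi-R}2<3\tan\frac\pi{10}<1,
\]
so $\psi+R<\pi/2$. Using $m\le2$ below $h$ and $M\le0$ above $h$, we find
\[
\int_{\psi-R}^{\psi+R}m\le2(h-\psi+R)+(\psi+R-h)\le3R .
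\]
Since $\phi_0\le\pi x/3$, we obtain $W(D)\le2\pi xR$, and again $\Phi\le R\cot(R/2)<2$.

\paragraph{Case $R<\psi$ and $x>1/2$:} By Lemma \ref{lem:m}(b), the integral of $m$ over an interval of length $2\ell$ is at most $2\ell+h/2$. Thus
\begin{equation}\label{eq:W}
W(D)\le4\int_0^{\phi_0}\ell(\phi)\,d\phi+\phi_0h .
\end{equation}
The distance $p$ from the center of $D$ to the meridian $\phi$ satisfies $\sin p=\sin\psi\sin\phi$ and $\cos\ell\cos p=\cos R$. Substitute $\sin\phi=x\sin\xi$. Then $\tan\ell=\tan R\cos\xi$ and $d\phi=x(\cos\xi/\cos\phi)\,d\xi\le x\,d\xi$. Moreover
\[
\ell=\arctan\frac{2T\cos\xi}{1-T^2}=2\sum_{k\ge0}\frac{(-1)^kT^{2k+1}}{2k+1}\cos((2k+1)\xi),
\qquad\text{so}\qquad
\int_0^{\phi_0}\ell\,d\phi\le2x\sum_{k\ge0}\frac{T^{2k+1}}{(2k+1)^2}.
\]
For the last term in \eqref{eq:W} we use
\[
h\le1.07\sin h\le1.07\sin\psi=\frac{2.14\,T}{x(1+T^2)} .
\]
We also have $\phi_0/x^2\le2\pi/3$, since $\arcsin(x)/x^2$ is convex and takes the values $2\pi/3$ and $\pi/2$ at $x=1/2$ and $x=1$. Altogether,
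\[
\Phi\le\frac4\pi\sum_{k\ge0}\frac{T^{2k}}{(2k+1)^2}+\frac{0.72}{1+T^2}.
\]
The right-hand side is a convex function of $T^2\in[0,1]$. Its values at the endpoints are $4/\pi+0.72<2$ and $\pi/2+0.36<2$.
\end{proof}

\subsection{Nonincreasing filters}

\begin{theorem}\label{thm:mono}
If the filter $f$ is nonincreasing, then $\|B\|_2^2\le\|B\|_1<2$ for every $N\ge1$, and SIF converges. In particular this holds for the conic filter of any radius $R\in(0,\pi]$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:basic} we may assume $N\ge5$. Consider first the cap filter $f_R$, which equals $2/(1-\cos R)$ for $t\le R$ and vanishes elsewhere. At the center of a cap $D$ of radius $R$, the function $Kw$ takes the value $W(D)/(2\pi(1-\cos R))$. By \eqref{eq:colsum} and Lemma \ref{lem:cap},
\[
c_k=s_k(Cw)_k=\frac1h\int_{I_k}\Phi(\psi)\,d\psi<2\qquad(1<k<N),
\]
while $c_1=c_N\le1$.

A nonincreasing filter is almost everywhere equal to $\int f_R\,d\nu(R)$ for some probability measure $\nu$ on $(0,\pi]$. The column sums depend linearly on the filter, so they are again less than $2$. We conclude by \eqref{eq:criterion}, \eqref{eq:reduction} and \eqref{eq:interp}.
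\end{proof}

\subsection{Damping}

For arbitrary filters, the matrix-dependent normalization of \cite{BC21} can be replaced by a universal one.

\begin{corollary}\label{cor:damp}
Let $\tau>0$. The powers of $I-\tau B^TB$ converge for every filter and every $N$ if and only if
\[
\tau\le\frac2{\Lambda^2}=\frac{2\pi\,\Gamma(3/4)^2}{\Gamma(1/4)^2}=0.7177\ldots
\]
\end{corollary}

\begin{proof}
If $\tau\le2/\Lambda^2$, then $\tau\|B\|_2^2<2$ by Theorem \ref{thm:upper}. If $\tau>2/\Lambda^2$, then Theorem \ref{thm:lower} gives a grid and a filter with $\tau\|B\|_2^2>2$. Now apply \eqref{eq:criterion}.
\end{proof}

\begin{remark}
One can also avoid damping by changing the iteration. The matrix $B$ is self-adjoint for the area-weighted inner product; a symmetrization of this kind is used in \cite[Section 3.3]{BC21}. So $B$ is diagonalizable with eigenvalues in $[-1,1]$, and the powers of $I-B^2$ converge for every filter. The divergence in Corollary \ref{cor:div} comes from taking the Euclidean transpose on a grid with unequal cells.
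\end{remark}

\section{Conclusions}

We have determined the worst-case spectral norm of the averaging matrix of Spherical Iterative Filtering. It is bounded independently of the grid and of the filter, and its supremum $\Gamma(1/4)/(\sqrt\pi\,\Gamma(3/4))$ lies above the stability threshold $\sqrt2$. As a result, the undamped method diverges for some ring-shaped filters on fine grids. It converges on every grid for nonincreasing filters.

Our counterexamples are concentrated near the distance $\pi/2$. It remains open whether there is a radius $R_0>0$, independent of $N$, such that SIF converges for every filter supported in $(0,R_0]$, and if so what the largest such radius is. We have also not treated inner loops in which the filter changes at each step, nor the approximations of $B$ by point quadrature.

\end{document}
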